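\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{counterex}{Counter-Example}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\PD}{\mathcal{P}_n}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\imb}{imb}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Operator balancing by the HOTS algorithm\\ in polylogarithmically many steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
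\maketitle

\begin{abstract}
Balancing a tuple of $n\times n$ matrices means conjugating all of them by one matrix so that $\sum_a B_a^*B_a=\sum_a B_aB_a^*$. The diagonal version of this problem is matrix balancing, which Tomlin's HOTS algorithm solves. We extend HOTS to tuples, and to arbitrary positive maps, by means of the matrix geometric mean.

We prove that a damped form of the algorithm brings the two sums within a factor $e^{\epsilon}$ of each other, in the semidefinite order, after $O(\epsilon^{-2}\log^2\kappa)$ steps. Here $\kappa$ is the ratio of the trace to the smallest eigenvalue of the initial sums. The dimension enters in no other way, and we assume neither irreducibility nor a spectral gap. Earlier guarantees for this accuracy were at best polynomial in $n$. The conjugation found has condition number $\exp(O(\epsilon^{-1}\log^2\kappa))$, and we show that this is optimal. For the undamped algorithm with a positive diagonal, we prove a bound of the same form up to an unavoidable oscillation of period two.

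The method also solves operator scaling, with an error $\epsilon$ in operator norm, in a number of steps polylogarithmic in the dimension and the condition number. Finally, for a single matrix of norm one, we show that the condition number needed to reduce the self-commutator to $\eta$ is $\exp(1/\eta+O(\log(1/\eta)))$ in the worst case over all dimensions.
\end{abstract}

\section{Introduction}

Given a nonnegative matrix $A$, the matrix balancing problem asks for a positive diagonal matrix $D$ such that each row of $DAD^{-1}$ has the same sum as the corresponding column. Balancing serves to precondition eigenvalue computations~\cite{Osborne}, and Tomlin~\cite{Tomlin} proposed to rank web pages by the diagonal $y$ of $D$. His HOTS algorithm updates all the entries at once by the rule $y_i\leftarrow((A^Ty)_i/(Ay^{-1})_i)^{1/2}$. Fercoq~\cite{Fercoq} proved that it converges. His rate is asymptotic, and unlike the rate of PageRank it became worse on the larger graphs of his experiments. One would like to know whether an algorithm of this kind can have a guarantee that hardly depends on the size of the problem.

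We give such a guarantee in the noncommutative setting, which contains the classical one. In the \emph{operator balancing} problem, we are given complex $n\times n$ matrices $K_1,\dots,K_r$ and we look for an invertible $S$ such that the matrices $B_a=SK_aS^{-1}$ satisfy $\sum_aB_a^*B_a=\sum_aB_aB_a^*$. This is the Kempf-Ness equation for simultaneous conjugation~\cite{KempfNess,King}. It defines the minimal canonical form of a matrix product state~\cite{Acuaviva}, and for $r=1$ it says that $B_1$ is normal. We call the tuple \emph{strictly $\epsilon$-balanced} if
\begin{equation}\label{eq:strict}
e^{-\epsilon}\sum_aB_aB_a^*\;\preceq\;\sum_aB_a^*B_a\;\preceq\;e^{\epsilon}\sum_aB_aB_a^* .
\end{equation}
In other words, in every orthonormal basis, each row of the tuple, however small, has the same squared norm as the corresponding column up to a factor $e^\epsilon$.

Most convergence results concern a weaker, aggregate error. For nonnegative matrices, Osborne's coordinate descent makes the total imbalance small compared with the total weight in nearly linear time~\cite{AP,CAD}, but this says nothing about rows of small weight. Ostrovsky, Rabani and Yousefi~\cite{ORY} reach strict balance with a variant that uses $\tilde O(n^9\epsilon^{-2})$ coordinate updates. For tuples, no basis is distinguished and the same matrix acts on both sides, so that neither coordinate descent nor Sinkhorn's alternating steps carry over directly. The geodesic optimization methods of B\"urgisser et al.~\cite{BFGOWW} do apply, with bounds for~\eqref{eq:strict} that are at best polynomial in $n$. The situation is similar for the related problem of operator scaling~\cite{Gurvits,GGOW,AGLOW}, where faster convergence is known under a spectral gap assumption~\cite{KLR}.

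Our starting point is that the HOTS update is a geometric mean, and so makes sense for positive definite matrices. The main result (Theorem~\ref{thm:main}) is that $k$ steps of this update, with a damping that requires no parameter, give~\eqref{eq:strict} with
\[
\epsilon=\frac{10\log\kappa}{\sqrt k},\qquad
\kappa=\frac{\sum_a\norm{K_a}_F^2}{\min\{\lambda_{\min}(\sum_aK_a^*K_a),\ \lambda_{\min}(\sum_aK_aK_a^*)\}} .
\]
For a directed graph without sources or sinks, $\kappa$ is at most the number of arcs. It follows that strict $\epsilon$-balance can always be reached with $\log\cond(S)=O(\epsilon^{-1}\log^2\kappa)$, even when no exact balancing exists. Theorem~\ref{thm:lower} shows that no algorithm can improve this bound on $\cond(S)$, and that our count of the steps is sharp.

Without damping, the iterates may oscillate for a long time. Theorem~\ref{thm:ideal} shows that, with a positive diagonal, iterates two steps apart nevertheless obey a bound of the same form. We also obtain a polylogarithmic bound for operator scaling (Theorem~\ref{thm:scaling}). For a single matrix the dimension disappears altogether, and we determine the optimal conditioning, including the constant in the exponent (Theorem~\ref{thm:single}).

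The proofs of Theorems~\ref{thm:ideal} and~\ref{thm:main} develop an idea from Fercoq's proof that HOTS has a Lyapunov function~\cite[Sec.~3]{Fercoq}. He doubles the variable in the objective function, observes that reflecting the current point through its image leaves the value unchanged, and concludes by convexity. We use the same symmetry along whole geodesics. This yields exponential moments, which control every eigenvalue at a logarithmic cost.

Section~\ref{sec:pf} collects what we need on nonexpansive maps. Sections~\ref{sec:ideal} and~\ref{sec:damped} treat the undamped and the damped algorithms, and Section~\ref{sec:scaling} treats operator scaling. We compare the bounds with earlier ones in Section~\ref{sec:compare}, and Section~\ref{sec:single} is devoted to a single matrix.

\section{Nonlinear Perron-Frobenius theory for positive definite matrices}
\label{sec:pf}

Let $\PD$ be the cone of $n\times n$ positive definite Hermitian matrices. We write $\preceq$ for the semidefinite order, $\norm{\cdot}$ for the operator norm, and $\cond(S)=\norm{S}\norm{S^{-1}}$.

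\begin{definition}
Thompson's metric on $\PD$ is $d(P,Q)=\min\{t\ge0: e^{-t}Q\preceq P\preceq e^tQ\}$. We set $\abs{P}=d(P,I)=\norm{\log P}$.
\end{definition}

This metric is complete, its closed balls are compact, and it is invariant under $P\mapsto P^{-1}$ and under the congruences $P\mapsto V^*PV$.

\begin{proposition}[\cite{LN}]\label{prop:nonexp}
Let $G:\PD\to\PD$ preserve $\preceq$ and satisfy $G(\lambda P)=\lambda G(P)$ for $\lambda>0$. Then $G$ is nonexpansive: $d(G(P),G(Q))\le d(P,Q)$.
\end{proposition}

\begin{proposition}[\cite{Bhatia}]\label{prop:mean}
For $P,Q\in\PD$, the equation $XQ^{-1}X=P$ has a unique solution in $\PD$, the geometric mean $P\#Q$. It is symmetric and monotone in each argument. Moreover $(\lambda P)\#(\mu Q)=\sqrt{\lambda\mu}\,(P\#Q)$ and $(P\#Q)^{-1}=P^{-1}\#Q^{-1}$. For $0\le\alpha\le1$, the map $P\mapsto P^\alpha$ is monotone.
\end{proposition}

The last statement gives $d(P^\alpha,Q^\alpha)\le\alpha\,d(P,Q)$. Hence
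\begin{equation}\label{eq:power}
d(P^\alpha,Q^\beta)\le\alpha\,d(P,Q)+\abs{\alpha-\beta}\,\abs{Q}\qquad(0\le\alpha\le1,\ \beta\in\mathbb{R}).
\end{equation}
If $G$ is nonexpansive and $\delta>0$, then $P\mapsto G(P)^{1/(1+\delta)}$ is a strict contraction. So there is a unique $Z_\delta\in\PD$ such that
\[
G(Z_\delta)=Z_\delta^{1+\delta}.
\]
We call $Z_\delta$ the \emph{damped fixed point} of $G$. Such points are a standard tool for bounding the growth of orbits~\cite{GV}. The next lemma turns a bound on $Z_\delta$ into an algorithm. The iteration is Halpern's~\cite{Halpern}, and the second half of the proof follows Sabach and Shtern~\cite{SS}.

\begin{lemma}\label{lem:halpern}
Let $G$ be nonexpansive, with $\abs{Z_\delta}\le\Lambda/\sqrt\delta$ for all $\delta>0$. Put $\alpha_k=k/(k+2)$ and $X_0=I$, and for $k\ge1$ put $P_k=G(X_{k-1})$ and $X_k=P_k^{\alpha_k}$. Then for all $k\ge1$,
\[
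\abs{P_k}\le\Lambda\sqrt{8k},\qquad d(X_{k-1},P_k)\le 7\Lambda/\sqrt k .
\]
\end{lemma}

\begin{proof}
Fix $\delta$ and let $Z=Z_\delta$. By nonexpansiveness and~\eqref{eq:power},
\[
d(P_k,Z)\le d(X_{k-1},Z)+\delta\abs{Z},\qquad d(X_k,Z)\le\alpha_kd(P_k,Z)+(1-\alpha_k)\abs{Z}.
\]
By induction, $d(P_k,Z)\le(1+(k+2)\delta/3)\abs{Z}$ and $d(X_k,Z)\le(1+k\delta/3)\abs{Z}$. The choice $\delta=6/(k+2)$ gives
\[
\abs{P_k}\le4\abs{Z}\le D_k:=\Lambda\sqrt{8(k+2)/3}\le\Lambda\sqrt{8k}.
\]

We claim that $e_k:=d(X_k,X_{k-1})\le2D_k/(k+2)$. This holds for $e_1=\abs{P_1}/3$. Suppose that it holds for $k$. As $d(P_k,P_{k+1})\le e_k$, inequality~\eqref{eq:power} gives
\[
e_{k+1}\le\alpha_ke_k+(\alpha_{k+1}-\alpha_k)D_{k+1}
\le2D_{k+1}\Big(\frac{k}{(k+2)^2}+\frac1{(k+2)(k+3)}\Big)\le\frac{2D_{k+1}}{k+3}.
\]
Therefore $d(X_k,P_{k+1})\le(1-\alpha_k)\abs{P_k}+e_k\le4D_k/(k+2)\le7\Lambda/\sqrt{k+1}$ for $k\ge1$. Finally, $d(X_0,P_1)=\abs{P_1}\le7\Lambda$.
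\end{proof}

\section{The ideal HOTS algorithm for positive maps}
\label{sec:ideal}

A linear map $\Phi$ on Hermitian matrices is \emph{positive} if it preserves positive semidefiniteness. Its adjoint $\Phi^*$ for the trace inner product is then positive too. We assume throughout that $\Phi(I)$ and $\Phi^*(I)$ are invertible, so that both maps preserve $\PD$. The \emph{imbalance} of $P\in\PD$ is
\[
\imb(P)=d\big(\Phi(P),\,P\,\Phi^*(P^{-1})P\big),
\]
and $P$ \emph{balances} $\Phi$ if $\imb(P)=0$. A tuple corresponds to $\Phi(P)=\sum_aK_a^*PK_a$. In that case $\imb(P)\le\epsilon$ is exactly~\eqref{eq:strict} for $B_a=P^{1/2}K_aP^{-1/2}$.

We define the HOTS operator by $F(P)=\Phi(P)\,\#\,\Phi^*(P^{-1})^{-1}$. Equivalently,
\begin{equation}\label{eq:riccati}
F(P)\,\Phi^*(P^{-1})\,F(P)=\Phi(P).
\end{equation}

\begin{algorithm}[ht]
\caption{Ideal HOTS algorithm for a positive map}\label{alg:ideal}
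Set $P_0=I$ and iterate $P_{k+1}=F(P_k)$.
\end{algorithm}

A nonnegative matrix $A$ corresponds to the map $\Phi_A(P)=\diag(A^Ty)$, where $y$ is the diagonal of $P$. For this map the iterates are diagonal, and we recover Tomlin's algorithm.

\begin{proposition}\label{prop:basic}
The map $F$ is nonexpansive, and for all $P\in\PD$,
\[
\imb(F(P))\le2\,d(P,F(P))\le\imb(P).
\]
\end{proposition}

\begin{proof}
The maps $\Phi$ and $P\mapsto\Phi^*(P^{-1})^{-1}$ are monotone and homogeneous, and so is their geometric mean $F$. All three are nonexpansive by Proposition~\ref{prop:nonexp}.

Let $Q=F(P)$ and $N=\Phi^*(P^{-1})$. Both $\Phi(Q)$ and $Q\Phi^*(Q^{-1})Q$ lie within distance $d(P,Q)$ of $\Phi(P)=QNQ$, which proves the first inequality. For the second, compare $P=(PNP)\#N^{-1}$ with $Q=\Phi(P)\#N^{-1}$ by Proposition~\ref{prop:mean}.
\end{proof}

Following~\cite{Fercoq}, we write the objective function $\theta$ as the restriction to the diagonal of a function of two variables:
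\[
\psi(P,Q)=\tr\big(\Phi(P)Q^{-1}\big)=\tr\big(P\,\Phi^*(Q^{-1})\big),\qquad\theta(P)=\psi(P,P).
\]
A \emph{geodesic} is a curve $\gamma(a)=V^*e^{aH}V$, $a\in\mathbb{R}$, where $V$ is invertible and $H=\diag(h_1,\dots,h_n)$ is real. Two positive definite matrices can be diagonalized by the same congruence, so we may prescribe $\gamma(0)$ and $\gamma(-1)$ arbitrarily. Their distance is $\max_i\abs{h_i}$. The first part of the next lemma is the convexity property of Kempf and Ness~\cite{KempfNess}.

\begin{lemma}\label{lem:tools}
Let $\gamma$ and $\gamma'$ be geodesics.
\begin{enumerate}
\item[(i)] The function $(a,b)\mapsto\psi(\gamma(a),\gamma'(b))$ is convex, and so is its logarithm.
\item[(ii)] If $F(P)=\gamma(c)$, then $\psi(\gamma(c+s),P)=\psi(P,\gamma(c-s))$ for all $s\in\mathbb{R}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\gamma(a)=\sum_ie^{ah_i}M_i$ and $\gamma'(b)^{-1}=\sum_je^{-bh'_j}N_j$, with $M_i$ and $N_j$ positive semidefinite. So the function in (i) is $\sum_{i,j}\tr(\Phi(M_i)N_j)\,e^{ah_i-bh'_j}$, and its coefficients are nonnegative.

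For (ii), note that $\gamma(c-s)^{-1}=\gamma(c)^{-1}\gamma(c+s)\gamma(c)^{-1}$, and that $\gamma(c)^{-1}\Phi(P)\gamma(c)^{-1}=\Phi^*(P^{-1})$ by~\eqref{eq:riccati}. Hence $\psi(P,\gamma(c-s))=\tr(\gamma(c+s)\Phi^*(P^{-1}))$.
\end{proof}

We say that $\Phi$ has \emph{diagonal at least $\sigma$} if $\Phi-\sigma\,\id$ is positive. Adding $\sigma\,\id$ to $\Phi$ does not change the matrices that balance it. A nonnegative matrix with all $A_{ii}\ge\sigma$ is represented by $\Phi_{A-\sigma I}+\sigma\,\id$. Fercoq's Lyapunov theorem now extends as follows.

\begin{proposition}[Lyapunov function]\label{prop:lyap}
If $\Phi$ has diagonal at least $\sigma\ge0$, then
\[
\psi(F(P),P)\le\theta(P),\qquad\theta(F(P))\le\theta(P)-2\sigma\,d(P,F(P))^2 .
\]
\end{proposition}

\begin{proof}
Take $\gamma(0)=F(P)$ and $\gamma(-1)=P$. By Lemma~\ref{lem:tools}, the convex function $\psi(\gamma(a),\gamma(b))$ equals $\theta(P)$ at $(-1,-1)$, $(1,-1)$ and $(-1,1)$. Its value at $(0,-1)$ is thus at most $\theta(P)$. The function remains convex after we subtract $\sigma\tr e^{(a-b)H}$, by the proof of (i) applied to $\Phi-\sigma\,\id$. Evaluating at $(0,0)$ gives $\theta(F(P))-\sigma n\le\theta(P)-\sigma\sum_i\cosh(2h_i)$, and $\cosh(2h)\ge1+2h^2$.
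\end{proof}

Since $d(P_{k-1},P_k)$ is nonincreasing in $k$, this bounds it by $\sqrt{\theta(I)/(2\sigma k)}$ when $\sigma>0$. But $\theta(I)/\sigma\ge n$. To replace this ratio by its logarithm, we use a whole family of functions. For $k\ge2$, let $\gamma_k$ be a geodesic with $\gamma_k(0)=P_k$ and $\gamma_k(-1)=P_{k-2}$, and put
\begin{equation}\label{eq:gk}
g_k(s)=\log\psi(\gamma_k(s),P_{k-1})=\log\psi(P_{k-1},\gamma_k(-s)).
\end{equation}
The two expressions agree by Lemma~\ref{lem:tools}(ii).

\begin{lemma}\label{lem:walk}
For all $k\ge3$ and $s\ge1$,
\[
g_k(s)\le\frac{s-1}{2s}\,g_{k-1}(s+1)+\frac{s+1}{2s}\,g_{k-1}(s-1).
\]
\end{lemma}

\begin{proof}
Consider the convex functions
\[
u(a,b)=\log\psi\big(\gamma_k(a-1),\gamma_{k-1}(-b)\big),\qquad
v(a,b)=\log\psi\big(\gamma_{k-1}(b),\gamma_k(-a-1)\big).
\]
By~\eqref{eq:gk}, we have $u(0,b)=v(0,b)=g_{k-1}(b)$ and $u(s+1,0)=v(s-1,0)=g_k(s)$. Moreover $\gamma_{k-1}(-1)=P_{k-3}$ and $F(P_{k-3})=\gamma_k(-1)$, so Lemma~\ref{lem:tools}(ii) gives $u(s,1)=v(s,-1)$.

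The point $(s,1)$ lies on the segment from $(s+1,0)$ to $(0,s+1)$, and the point $(s-1,0)$ lies on the segment from $(s,-1)$ to $(0,s-1)$. By convexity,
\[
(s+1)\,u(s,1)\le s\,g_k(s)+g_{k-1}(s+1),\qquad
s\,g_k(s)\le(s-1)\,v(s,-1)+g_{k-1}(s-1).
\]
Multiply the first inequality by $s-1$ and the second by $s+1$, and add them.
\end{proof}

\begin{theorem}\label{thm:ideal}
Suppose that $\Phi$ has diagonal at least $\sigma>0$. The iterates of Algorithm~\ref{alg:ideal} satisfy
\[
d(P_k,P_{k-2})\le\frac{10}{\sqrt k}\,\log\frac{\tr\Phi(I)}{\sigma}\qquad(k\ge2).
\]
If some matrix balances $\Phi$, then $P_k$ converges to such a matrix.
\end{theorem}

\begin{proof}
Let $L=\log(\theta(I)/\sigma)$ and $\epsilon_k=d(P_k,P_{k-2})$. The sequence $\epsilon_k$ is nonincreasing. As $\Phi(I)$ and $\Phi^*(I)$ lie between $\sigma I$ and $\theta(I)I$, we have $\epsilon_2\le2\abs{F(I)}\le L$.

We first compare $g_k$ with $\epsilon_k$. Write $\gamma_k(a)=V^*e^{aH}V$ and $Y=V^{-*}P_{k-1}V^{-1}$. Then $g_k(s)=\log\tr(e^{sH}W)$, where by~\eqref{eq:riccati}
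\[
W=V\Phi^*(P_{k-1}^{-1})V^*=V^{-*}\Phi(P_{k-1})V^{-1}.
\]
The two expressions give $W\succeq\sigma Y^{-1}$ and $W\succeq\sigma Y$. Averaging them, we get $W\succeq\sigma I$. Also $\tr W=\psi(P_k,P_{k-1})\le\theta(I)$ by Proposition~\ref{prop:lyap}. Thus, for $s\ge0$,
\begin{equation}\label{eq:sandwich}
s\max_ih_i-L\;\le\;g_k(s)-\log\theta(I)\;\le\;s\,\epsilon_k .
\end{equation}

Let $(s_j)$ be the Markov chain on the nonnegative integers that stays at $0$, and that moves from $x\ge1$ to $x+1$ with probability $(x-1)/(2x)$ and to $x-1$ otherwise. Start it at an integer $s\ge1$. We apply Lemma~\ref{lem:walk} $j$ times, and we use the upper bound in~\eqref{eq:sandwich} at the end or when the chain reaches $0$. This gives
\[
g_{k+j}(s)-\log\theta(I)\le\epsilon_k\,\mathbb{E}s_j\qquad(k\ge2).
\]
A direct computation shows that $\mathbb{E}[s_{j+1}^2\mid s_j]=s_j^2-1$ when $s_j\ge1$. So $\mathbb{E}s_j^2\le s^2-jp$, where $p=\mathbb{P}(s_j\ge1)$. By the Cauchy-Schwarz inequality,
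\[
(\mathbb{E}s_j)^2\le p\,(s^2-jp)\le\frac{s^4}{4j}.
\]
For $j=4s^2$ we get $\mathbb{E}s_j\le s/4$. The lower bound in~\eqref{eq:sandwich} then shows that $\max_ih_i\le L/s+\epsilon_k/4$ at step $k+4s^2$. The matrices $P_k^{-1}$ are the HOTS iterates for $\Phi^*$, which satisfies the same hypotheses. So the same bound holds for $\max_i(-h_i)$, and
\[
\epsilon_{k+4s^2}\le\frac Ls+\frac{\epsilon_k}4 .
\]

Put $k_1=2$ and $k_i=k_{i-1}+4^{i+1}$, so that $k_i\le6\cdot4^i$. Taking $s=2^i$, we obtain $\epsilon_{k_i}\le2L/2^i$ by induction. If $k_i\le k<k_{i+1}$, then $k\le24\cdot4^i$, and so $\epsilon_k\le2L\sqrt{24/k}\le10L/\sqrt k$.

Finally, if $F$ has a fixed point, the orbit is bounded. By Proposition~\ref{prop:lyap}, $d(P_k,P_{k+1})\to0$, so any limit point is fixed. The distance to this limit point is nonincreasing, hence it tends to $0$.
\end{proof}

\begin{counterex}
Theorem~\ref{thm:ideal} fails for $d(P_k,P_{k-1})$, whatever constant replaces $10$.
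\end{counterex}

\begin{proof}
As in~\cite[Sec.~6]{Fercoq}, we take a nearly imprimitive matrix, $A=\left[\begin{smallmatrix}\sigma&1\\4&\sigma\end{smallmatrix}\right]$. For $\sigma=0$, the orbit alternates between $\diag(1,1)$ and $\diag(2,1/2)$. For $\sigma>0$, the images of these two points move by at most $\sigma/2$. By nonexpansiveness, $P_k$ is within $k\sigma/2$ of the $k$th point of the periodic orbit, so $d(P_k,P_{k-1})\ge\log2-k\sigma$. Take $\sigma=1/(2k)$ and let $k\to\infty$.
\end{proof}

\section{The damped HOTS algorithm}
\label{sec:damped}

Damping removes both the oscillation and the need for a positive diagonal. The only parameter of the analysis is
\[
\kappa=\frac{\tr\Phi(I)}{\min\{\lambda_{\min}(\Phi(I)),\ \lambda_{\min}(\Phi^*(I))\}} .
\]

\begin{algorithm}[ht]
\caption{Damped HOTS algorithm}\label{alg:damped}
Set $P_0=I$ and iterate $P_{k+1}=F\big(P_k^{\,k/(k+2)}\big)$.
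\end{algorithm}

Nonexpansiveness alone bounds the damped fixed point by $\abs{F(I)}/\delta$. The key step is to replace $\delta$ by its square root.

\begin{lemma}\label{lem:apriori}
If $\delta>0$ and $F(Z)=Z^{1+\delta}$, then $\abs{Z}\le(\log\kappa)/\sqrt{2\delta}$.
\end{lemma}

\begin{proof}
Let $t>1$ solve $t+1/t=2(1+\delta)$. Then $t-1=\delta+\sqrt{2\delta+\delta^2}\ge\sqrt{2\delta}$. The curve $a\mapsto Z^a$ is a geodesic. By Lemma~\ref{lem:tools}, the function $\ell(a,b)=\log\psi(Z^a,Z^b)$ is convex, and
\[
\ell(t,1)=\ell(1,1/t),\qquad\ell(1,t)=\ell(1/t,1).
\]
Since $(1,1/t)$ lies on the segment from $(0,0)$ to $(t,1)$,
\[
\ell(t,1)=\ell(1,1/t)\le\tfrac1t\,\ell(t,1)+\big(1-\tfrac1t\big)\,\ell(0,0).
\]
Hence $\ell(t,1)\le\ell(0,0)$. Using $Z^{-1}\succeq I/\norm{Z}$, we deduce that
\[
\tr\Phi(I)\ge\tr\big(Z^t\,\Phi^*(Z^{-1})\big)\ge\norm{Z}^{t-1}\lambda_{\min}(\Phi^*(I)).
\]
In the same way $\ell(1,t)\le\ell(0,0)$, which gives
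\[
\tr\Phi(I)\ge\tr\big(\Phi(Z)Z^{-t}\big)\ge\norm{Z^{-1}}^{t-1}\lambda_{\min}(\Phi(I)).
\]
Therefore $(t-1)\abs{Z}\le\log\kappa$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Phi$ be a positive map with $\Phi(I)$ and $\Phi^*(I)$ invertible. For all $k\ge1$, the iterates of Algorithm~\ref{alg:damped} satisfy
\[
\imb(P_k)\le\frac{10\log\kappa}{\sqrt k},\qquad\norm{\log P_k}\le2\sqrt k\,\log\kappa .
\]
In particular, for $n\ge2$ and $0<\epsilon\le1$, a tuple is strictly $\epsilon$-balanced after $k=\lceil100\,\epsilon^{-2}\log^2\kappa\rceil$ steps by $S=P_k^{1/2}$, and $\log\cond(S)=O(\epsilon^{-1}\log^2\kappa)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:apriori}, we can apply Lemma~\ref{lem:halpern} to $G=F$ with $\Lambda=(\log\kappa)/\sqrt2$. This gives the bound on $\abs{P_k}$, and $\log\cond(P_k^{1/2})\le\abs{P_k}$. As $P_k=F(X_{k-1})$, Proposition~\ref{prop:basic} gives $\imb(P_k)\le2\,d(X_{k-1},P_k)\le14\Lambda/\sqrt k$.
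\end{proof}

\begin{remark}
With a constant exponent $\alpha\in(0,1)$, the iteration $P\leftarrow F(P)^\alpha$ converges at rate $\alpha$ on every input, as PageRank does. By Lemma~\ref{lem:apriori} and Proposition~\ref{prop:basic}, its limit $Z$ satisfies $\imb(F(Z))\le\sqrt{2(1-\alpha)/\alpha}\,\log\kappa$.
\end{remark}

\begin{remark}
If $\Phi(I)$ or $\Phi^*(I)$ is singular, the theorem applies to $\Phi+\sigma\,\id$, for which $\kappa\le n+\tr\Phi(I)/\sigma$. We then get~\eqref{eq:strict} with $\sigma I$ added to each sum.
\end{remark}

Both bounds of Theorem~\ref{thm:main} have the right order, already for two matrices.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1/80$ and let $q$ be an integer with $2^q\ge1/\epsilon$. There is a pair of $0$-$1$ matrices with $2^q\le n\le\kappa\le8^q$ such that every $S$ that strictly $\epsilon$-balances it satisfies
\[
\log\cond(S)\ge\frac{q^2}{128\,\epsilon}.
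\]
On this pair, Algorithm~\ref{alg:damped} needs $\Omega(\epsilon^{-2}\log^2\kappa)$ steps to reach imbalance $\epsilon$.
\end{theorem}

\begin{proof}
Let $M=\lceil q/\epsilon\rceil$. We build a directed graph with layers indexed by $t\in\mathbb{Z}/2M\mathbb{Z}$, in which each arc goes from one layer to the next. Layers $0,\dots,q$ form a complete binary tree directed away from its root. Layers $q,\dots,M-1$ form $2^q$ disjoint paths. Layers $M-1,\dots,M+q-1$ form a complete binary tree directed towards its root. A single path leads from this root back to layer $0$.

Give distinct colours, $1$ and $2$, to any two arcs with a common tail or a common head, and give colour $1$ to the other arcs. Let $K_a$ be the adjacency matrix of colour $a$. Here $\kappa$ is the number of arcs, so $2^q\le n\le\kappa\le2M2^q\le2q4^q\le8^q$.

Each $K_a$ has at most one nonzero entry in each row and each column. So $F$ preserves the set of diagonal matrices that are constant on each layer. If the value on layer $t$ is $e^{p_t}$, then $F$ acts by
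\[
p_t\mapsto\tfrac12(p_{t-1}+p_{t+1})+f_t,
\]
where $f_t=-\frac12\log2$ and $f_{M+t}=\frac12\log2$ for $0\le t<q$, and $f_t=0$ elsewhere.

Let $\tau=8\epsilon/q$ and $\delta=\cosh\tau-1\ge\tau^2/2$. One checks by substitution that the damped fixed point $Z$ is given by $p_t=\sum_{j\in\mathbb{Z}}f_j\,e^{-\tau\abs{t-j}}/\sinh\tau$. We sum the geometric series and use $\tau q\le1/10$ and $\tau M\ge8$ to get
\[
\abs{Z}\ge\abs{p_0}=\frac{\log2}{2\sinh\tau}\sum_{j=0}^{q-1}\frac{e^{-\tau j}-e^{-\tau(M-j)}}{1+e^{-\tau M}}
\ge\frac{0.9\,q\log2}{2\sinh\tau}\ge\frac q{4\tau}.
\]

Now let $S$, not necessarily diagonal, strictly $\epsilon$-balance the pair, and put $P=S^*S$. After multiplying $S$ by a scalar, we may assume that $\abs{P}=\log\cond(S)$. We have $\imb(P)\le\epsilon$, so $d(P,F(P))\le\epsilon/2$. As $Z=F(Z)^{1/(1+\delta)}$, inequality~\eqref{eq:power} gives
\[
(1+\delta)\,d(Z,P)\le d(F(Z),P)+\delta\abs{P}\le d(Z,P)+\epsilon/2+\delta\abs{P}.
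\]
Hence $\abs{Z}\le2\abs{P}+\epsilon/(2\delta)$, and
\[
2\abs{P}\ge\frac q{4\tau}-\frac\epsilon{\tau^2}=\frac{q^2}{64\,\epsilon}.
\]
The last assertion follows by comparison with the bound $\abs{P_k}\le2\sqrt k\log\kappa$.
\end{proof}

\section{A damped algorithm for the operator scaling problem}
\label{sec:scaling}

In operator scaling, we look for $P,Q\in\PD$ such that the matrices $B_a=P^{1/2}K_aQ^{-1/2}$ satisfy $\sum_aB_a^*B_a=\sum_aB_aB_a^*=I$. Gurvits's algorithm~\cite{Gurvits} iterates the map
\[
G(P)=\Phi^*\big(\Phi(P)^{-1}\big)^{-1}.
\]
This map is monotone and homogeneous, a property exploited for instance in~\cite{GP}. We measure the conditioning of the problem by
\[
\rho=\min\{\tr(\Phi(\Pi)\Pi'):\ \rank\Pi+\rank\Pi'>n\},\qquad\chi=\frac{n^2\tr\Phi(I)}{\rho},
\]
where $\Pi$ and $\Pi'$ range over orthogonal projections. Note that $\chi\ge n^2$. For a tuple, $\tr(\Phi(\Pi)\Pi')=\sum_a\norm{\Pi K_a\Pi'}_F^2$. By Gurvits's theorem, a tuple can be scaled to any accuracy if and only if $\rho>0$. So $\rho$ is the squared Frobenius distance to the set of tuples that cannot.

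\begin{theorem}\label{thm:scaling}
Suppose that $\rho>0$. Set $X_0=I$ and $X_k=G(X_{k-1})^{k/(k+2)}$. For $k\ge1$, the scaling defined by $P=X_{k-1}$ and $Q=\Phi(P)$ satisfies
\[
\sum_aB_a^*B_a=I,\qquad\Big\lVert\log\sum_aB_aB_a^*\Big\rVert\le\frac{14\log\chi}{\sqrt k}.
\]
\end{theorem}

\begin{proof}
The equality is immediate, and the norm equals $d(P,G(P))$. By Lemma~\ref{lem:halpern}, it suffices to show that $G(Z)=Z^{1+\delta}$ implies $\abs{Z}\le2(\log\chi)/\sqrt\delta$. Multiplying $\Phi$ by a constant changes neither $G$ nor $\chi$, so we assume that $\tr\Phi(I)=1$.

Take spectral decompositions $Z=\sum_iy_i\Pi_i$ and $\Phi(Z)=\sum_jz_j\Pi'_j$ with projections of rank one. The numbers $a_{ij}=\tr(\Phi(\Pi_i)\Pi'_j)$ are nonnegative and sum to $1$, and
\begin{equation}\label{eq:scalar}
z_j=\sum_ia_{ij}y_i,\qquad y_i^{-1-\delta}=\sum_ja_{ij}z_j^{-1}.
\end{equation}
Any submatrix of $(a_{ij})$ whose numbers of rows and columns add up to more than $n$ has sum at least $\rho$, hence an entry at least $1/\chi$. By the Frobenius-K\H{o}nig theorem, we can renumber the columns so that $a_{ii}\ge1/\chi$ for all $i$. Then $z_i\ge y_i/\chi$.

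We first bound the $y_i$ from below. Let $\lambda=\sqrt\delta$ and $\nu=\lambda+\delta(1+\lambda)$. By~\eqref{eq:scalar}, H\"older's inequality and $\sum_ja_{ij}\le1$,
\[
\chi^\lambda\sum_iy_i^{-\lambda}\ge\sum_jz_j^{-\lambda}=\sum_iy_i\sum_ja_{ij}z_j^{-1-\lambda}\ge\sum_iy_i^{1-(1+\delta)(1+\lambda)}=\sum_iy_i^{-\nu}.
\]
Define $m>0$ by $m^\nu=\frac1n\sum_iy_i^{-\nu}$. The power mean inequality gives $m^\nu\le\chi^\lambda m^\lambda$, so $m\le\chi^{1/\sqrt\delta}$. Hence $1/y_i\le n^{1/\nu}m\le\chi^{2/\sqrt\delta}$ for all $i$.

For the upper bound, suppose first that $\delta\le1$. Let now $\lambda=\sqrt\delta/(1+\sqrt\delta)$ and $\mu=\delta(1-\lambda)=\lambda\sqrt\delta\le\lambda$. In the same way,
\[
\chi^{-\lambda}\sum_iy_i^\lambda\le\sum_jz_j^\lambda=\sum_iy_i\sum_ja_{ij}z_j^{-(1-\lambda)}\le\sum_iy_i^{\lambda-\mu}.
\]
With $m^\lambda=\frac1n\sum_iy_i^\lambda$, we get $m^\mu\le\chi^\lambda$. Hence $y_i\le n^{1/\lambda}m\le(n^2\chi)^{1/\sqrt\delta}\le\chi^{2/\sqrt\delta}$. If $\delta>1$, let $y_i$ be the largest eigenvalue of $Z$. Then $z_i\le y_i$, so $y_i^{-1-\delta}\ge a_{ii}/z_i\ge1/(\chi y_i)$. This gives $y_i\le\chi^{1/\delta}\le\chi^{2/\sqrt\delta}$.
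\end{proof}

\section{Comparison with earlier guarantees}
\label{sec:compare}

A step of our algorithms applies $\Phi$ and $\Phi^*$ once each, and it uses a bounded number of matrix products and Hermitian eigendecompositions. For a nonnegative matrix $A$, it reduces to one product with $A$, one product with $A^T$ and entrywise operations. We count steps in exact arithmetic.

Table~\ref{tab:compare} lists the resulting bounds. The gradient method of~\cite{BFGOWW} reaches $\norm{\sum_a(B_a^*B_a-B_aB_a^*)}_F\le\eta\sum_a\norm{B_a}_F^2$ in $\tilde O(\eta^{-2})$ steps. To deduce~\eqref{eq:strict} from this, one needs $\eta=O(\epsilon/n)$ even when $\sum_aB_aB_a^*$ is well conditioned. Likewise, the capacity argument for Gurvits's algorithm gains about $\epsilon^2$ per step on a potential whose range is proportional to $n$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Problem & Earlier bound & This paper\\
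\hline
Strict matrix balancing & $\tilde O(n^9\epsilon^{-2})$ coordinate updates~\cite{ORY} & $O(\epsilon^{-2}\log^2\kappa)$\\
\hline
Strict operator balancing & $\tilde O(n^2\epsilon^{-2})$ at best~\cite{BFGOWW} & $O(\epsilon^{-2}\log^2\kappa)$\\
\hline
Operator scaling, in $\norm{\cdot}$ & $\tilde O(n\,\epsilon^{-2})$~\cite{Gurvits,GGOW} & $O(\epsilon^{-2}\log^2\chi)$\\
\hline
\end{tabular}
\caption{Numbers of steps of first order methods. The notation $\tilde O$ hides logarithms of $n$, of $1/\epsilon$ and of the condition numbers.}
\label{tab:compare}
\end{table}

Second order methods~\cite{CMTV,AGLOW,BFGOWW} have more expensive steps, and their worst-case step counts are polynomial in $n$. They depend only polylogarithmically on $1/\epsilon$, so they remain preferable for very small $\epsilon$. All the bounds in the table concern the residual of the equations, and not the distance to an exact solution.

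\section{A single matrix: conditioning independent of the dimension}
\label{sec:single}

Every square matrix is similar to almost normal matrices, and several flows and iterations are known to converge to a normal matrix~\cite{NS,Izumi}. The classical construction rescales a Schur form, with a condition number exponential in $n$. For $0<\eta\le1$, let $C(\eta)$ be the least constant with the following property: for every square matrix $T$ of any size with $\norm{T}\le1$, there is $S$ with $\cond(S)\le C(\eta)$ such that $B=STS^{-1}$ satisfies $\norm{B^*B-BB^*}\le\eta$.

\begin{theorem}\label{thm:single}
We have $\;e^{-2}\sqrt\eta\;e^{1/\eta}\le C(\eta)\le4e\,\eta^{-1}e^{1/\eta}$.
\end{theorem}

\begin{proof}
For the upper bound, we penalize both large and small eigenvalues of $P$, as the artificial node does in Tomlin's effective model. Let $P$ minimize the coercive function
\[
\tr(T^*PTP^{-1})+\eta\log\det(2I+P+P^{-1})
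\]
on $\PD$. Put $\Delta(X)=T^*XT-XTX^{-1}T^*X$. The optimality condition reads
\begin{equation}\label{eq:opt}
\Delta(P)=\eta\,\big(2P^2(I+P)^{-1}-P\big).
\end{equation}
So $B=P^{1/2}TP^{-1/2}$ satisfies $B^*B-BB^*=\eta(P-I)(P+I)^{-1}$, which has norm less than $\eta$.

We compare $P$ with a weighted version of Rota's metric~\cite{Rota}. Let $\beta=1+1/\eta$, $w_k=\beta^k/k!$ and $E=\sum_{k\ge0}w_kT^{*k}T^k$. Then $I\preceq E\preceq e^\beta I$. With $w_{-1}=0$, we have $w_k^2/w_{k+1}=w_{k-1}+w_k/\beta$. Hence, for all vectors $u$ and $x$,
\[
2\,\mathrm{Re}\langle Tu,Ex\rangle\le\sum_{k\ge0}\Big(w_{k+1}\norm{T^{k+1}u}^2+\frac{w_k^2}{w_{k+1}}\norm{T^kx}^2\Big)
\le\langle u,Eu\rangle+\langle Tx,ETx\rangle+\frac{\langle x,Ex\rangle}\beta .
\]
The choice $u=E^{-1}T^*Ex$ shows that $\Delta(E)\succeq-E/\beta$.

Let $c$ be the largest number with $cE\preceq P$, and take $x\ne0$ with $Px=cEx$. As $P^{-1}\preceq(cE)^{-1}$, we have $\langle x,\Delta(P)x\rangle\ge c\langle x,\Delta(E)x\rangle$. Together with~\eqref{eq:opt}, this gives
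\[
-\frac{\langle x,Px\rangle}\beta\le\langle x,\Delta(P)x\rangle\le\eta\big(2\norm{Px}^2-\langle x,Px\rangle\big)\le\eta\,(2ce^\beta-1)\langle x,Px\rangle .
\]
So $2ce^\beta\ge\eta/(1+\eta)$, and $P\succeq cI\succeq\frac14\eta e^{-\beta}I$. The matrix $P^{-1}$ minimizes the same function for $T^*$, so it obeys the same bound. Thus $\cond(P^{1/2})\le4e^\beta/\eta$.

For the lower bound, let $m=\lfloor1/\eta\rfloor$ and let $T$ be the nilpotent Jordan block of size $n=2m+1$. In a suitable orthonormal basis, $B=STS^{-1}$ is strictly upper triangular. As in Henrici's estimate of the departure from normality~\cite{Henrici}, the first $k$ diagonal entries of $BB^*-B^*B$ add up to $\sum_{i\le k<j}\abs{b_{ij}}^2$, and the last $n-k$ add up to the opposite. Therefore
\begin{equation}\label{eq:super}
\abs{b_{k,k+1}}^2\le\eta\min(k,n-k).
\end{equation}
The only nonzero entry of $B^{2m}$ is $\prod_kb_{k,k+1}$. Hence $1=\norm{T^{2m}}\le\cond(S)\,\eta^mm!$. We conclude with $\eta^mm!\le e^{1-m}\sqrt m\le e^{2-1/\eta}/\sqrt\eta$.
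\end{proof}

\begin{corollary}
The least condition number that suffices to conjugate every matrix of norm at most one, of any size, to within distance $\epsilon$ of a normal matrix in operator norm is $\exp(\Theta(\epsilon^{-2}))$ as $\epsilon\to0$.
\end{corollary}

\begin{proof}
Kachkovskiy and Safarov~\cite{KS} proved that every square matrix $B$ lies within $c_0\norm{B^*B-BB^*}^{1/2}$ of a normal matrix, where $c_0$ is an absolute constant. So $C(\epsilon^2/c_0^2)$ suffices.

Conversely, let $B$ be strictly upper triangular and let $N$ be normal, with $\norm{B-N}\le\epsilon$. Split the indices after $k$. The two off-diagonal blocks of a normal matrix have the same Frobenius norm, and that of the lower block of $N$ is at most $\epsilon\sqrt{\min(k,n-k)}$. So~\eqref{eq:super} holds with $\eta=4\epsilon^2$, and the Jordan block gives the lower bound as before.
\end{proof}

\begin{thebibliography}{99}\small

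\bibitem{Acuaviva} A.~Acuaviva, V.~Makam, H.~Nieuwboer, D.~P\'erez-Garc\'ia, F.~Sittner, M.~Walter, and F.~Witteveen, \emph{The minimal canonical form of a tensor network}, in Proc. FOCS, 2023.

\bibitem{AGLOW} Z.~Allen-Zhu, A.~Garg, Y.~Li, R.~Oliveira, and A.~Wigderson, \emph{Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing}, arXiv:1804.01076, 2018.

\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo, \emph{Near-linear convergence of the Random Osborne algorithm for matrix balancing}, arXiv:2004.02837, 2020.

\bibitem{Bhatia} R.~Bhatia, \emph{Positive Definite Matrices}, Princeton University Press, 2007.

\bibitem{BFGOWW} P.~B\"urgisser, C.~Franks, A.~Garg, R.~Oliveira, M.~Walter, and A.~Wigderson, \emph{Towards a theory of non-commutative optimization: geodesic first and second order methods for moment maps and polytopes}, arXiv:1910.12375, 2019.

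\bibitem{CAD} X.~Cai, J.~M. Altschuler, and J.~Diakonikolas, \emph{Near-linear runtime for a classical matrix preconditioning algorithm}, arXiv:2503.16312, 2025.

\bibitem{CMTV} M.~B. Cohen, A.~Madry, D.~Tsipras, and A.~Vladu, \emph{Matrix scaling and balancing via box constrained Newton's method and interior point methods}, arXiv:1704.02310, 2017.

\bibitem{Fercoq} O.~Fercoq, \emph{Convergence of Tomlin's HOTS algorithm}, arXiv:1205.6727, 2012.

\bibitem{GGOW} A.~Garg, L.~Gurvits, R.~Oliveira, and A.~Wigderson, \emph{Operator scaling: theory and applications}, arXiv:1511.03730, 2015.

\bibitem{GV} S.~Gaubert and G.~Vigeral, \emph{A maximin characterisation of the escape rate of non-expansive mappings in metrically convex spaces}, Math. Proc. Cambridge Philos. Soc., 152 (2012).

\bibitem{GP} T.~T. Georgiou and M.~Pavon, \emph{Positive contraction mappings for classical and quantum Schr\"odinger systems}, J. Math. Phys., 56 (2015).

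\bibitem{Gurvits} L.~Gurvits, \emph{Classical complexity and quantum entanglement}, J. Comput. System Sci., 69 (2004).

\bibitem{Halpern} B.~Halpern, \emph{Fixed points of nonexpanding maps}, Bull. Amer. Math. Soc., 73 (1967).

\bibitem{Henrici} P.~Henrici, \emph{Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices}, Numer. Math., 4 (1962).

\bibitem{Izumi} M.~Izumi, \emph{A family of matrix flows converging to normal matrices}, arXiv:2602.11837, 2026.

\bibitem{KS} I.~Kachkovskiy and Y.~Safarov, \emph{Distance to normal elements in $C^*$-algebras of real rank zero}, J. Amer. Math. Soc., 29 (2016).

\bibitem{KempfNess} G.~Kempf and L.~Ness, \emph{The length of vectors in representation spaces}, in Algebraic Geometry, Lecture Notes in Math. 732, Springer, 1979.

\bibitem{King} A.~D. King, \emph{Moduli of representations of finite dimensional algebras}, Quart. J. Math., 45 (1994).

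\bibitem{KLR} T.~C. Kwok, L.~C. Lau, and A.~Ramachandran, \emph{Spectral analysis of matrix scaling and operator scaling}, arXiv:1904.03213, 2019.

\bibitem{LN} B.~Lemmens and R.~Nussbaum, \emph{Nonlinear Perron-Frobenius Theory}, Cambridge University Press, 2012.

\bibitem{NS} T.~Needham and C.~Shonkwiler, \emph{Geometric approaches to matrix normalization and graph balancing}, arXiv:2405.06190, 2024.

\bibitem{Osborne} E.~E. Osborne, \emph{On pre-conditioning of matrices}, J. ACM, 7 (1960).

\bibitem{ORY} R.~Ostrovsky, Y.~Rabani, and A.~Yousefi, \emph{Strictly balancing matrices in polynomial time using Osborne's iteration}, arXiv:1704.07406, 2017.

\bibitem{Rota} G.-C. Rota, \emph{On models for linear operators}, Comm. Pure Appl. Math., 13 (1960).

\bibitem{SS} S.~Sabach and S.~Shtern, \emph{A first order method for solving convex bilevel optimization problems}, SIAM J. Optim., 27 (2017).

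\bibitem{Tomlin} J.~A. Tomlin, \emph{A new paradigm for ranking pages on the world wide web}, in Proc. 12th International World Wide Web Conference, 2003.

\end{thebibliography}

\end{document}
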